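# Depth-Independent Polynomial Approximation and Learning of Norm-Bounded Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a feed-forward network whose Frobenius norms have product $\gamma$ is within $\varepsilon$ of a polynomial of degree $O(\gamma/\varepsilon)$ on the unit ball, whatever its depth, width and input dimension $D$. One fixed kernel therefore learns all such networks agnostically in time $D\,e^{O(\gamma/\varepsilon)}$. A single ReLU already requires this degree and this kernel norm. The degree remains $(\gamma/\varepsilon)^{1+o(1)}$ for every group norm that gives size-independent capacity control, with exactly one exception: under the path norm, depth raises the exponent.

**Keywords:** deep learning, weight decay, agnostic learning, kernel methods, polynomial approximation

## 1 Introduction

The cost of learning a single unit with a kernel is known. A Lipschitz unit with weights of norm $\gamma$ is within $\varepsilon$ of a polynomial of degree $O(\gamma/\varepsilon)$, and for the ReLU this is optimal (Bernstein, 1914). Such approximations give convex algorithms that need no assumption on the distribution of inputs or labels. For one ReLU, their running time is exponential in $\gamma/\varepsilon$ and polynomial in the dimension (Shalev-Shwartz et al., 2011; Goel et al., 2017).

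For deep networks, norms are known to control the number of samples. Neyshabur, Tomioka and Srebro (2015) determined which group norms do so at unbounded width. Golowich et al. (2018) and Sellke (2023) reduced the dependence on depth. Neyshabur et al. also asked whether the resulting classes are convex and whether this helps computationally. Under complexity assumptions, they ruled out learning in time polynomial in the norm, already at depth two.

This leaves open how much a norm bound does buy computationally. Does it bound the degree needed to approximate a network, with no reference to size or depth? Is a deep network any harder for a kernel than one unit of the same norm? And does the answer depend on which norm we use?

Our main result (Section 5) is that under overall $\ell_2$ regularization, or weight decay, depth costs nothing. With $K=\gamma/\varepsilon$, the degree is $\Theta(K)$ and the best kernel needs norm $\varepsilon e^{\Theta(K)}$, exactly as for one ReLU. Only the first three layers need bounded Frobenius norm. The rest of the network can be any Lipschitz function. Sections 3 and 4 treat the other $\ell_{p,q}$ group norms:

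| Regularizer | Degree at unbounded depth, width and dimension |
|---|---|
| overall $\ell_2$ ($p=q=2$) | $\Theta(K)$ |
| $1/p+1/q\ge1$, $q<\infty$ | $K^{1+o(1)}$ |
| per-unit $\ell_1$, or path norm ($p=1$, $q=\infty$) | $\Omega(K^{1+c})$ for some $c>0$ |
| $1/p+1/q<1$ | infinite |

The closest earlier work replaces each activation by a polynomial (Zhang et al., 2016; Goel et al., 2017). Degrees then multiply across layers, and for ReLU networks of depth $d$ the exponent of the running time grows like $\varepsilon^{-(d-1)}$. Another approach applies the multivariate Jackson theorem of Newman and Shapiro (1964), as in Chandrasekaran et al. (2025). Its exponent grows with the width of the first layer. Plain Gaussian smoothing removes both dependencies for the Frobenius norm, but gives the exponent $K^2$ (see Section 5). We know of no earlier bound with the optimal exponent for networks of unrestricted size and depth.

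The proofs borrow several ideas. Sampling units goes back to Maurey and to Barron (1993), and Chen (2024) applies it layer by layer. We arrange the samples as in multilevel Monte Carlo (Giles, 2008). Obtaining a polynomial as the mean output of a query procedure is the polynomial method (Beals et al., 2001). Lemmas 7 and 10(b) are analogues of quantum mean estimation and its nested form (Brassard et al., 2002; Blanchet et al., 2025), although no quantum result is used.

## 2 Preliminaries: Networks and Polynomials

A network of depth $d$ computes
$$f(x)=W_d\,\sigma(W_{d-1}\,\sigma(\cdots\sigma(W_1x))),\qquad x\in\mathbb R^D,$$
where $W_d$ is a row and the widths are finite but arbitrary. Each hidden unit may have its own activation, which is 1-Lipschitz and vanishes at zero. Our upper bounds hold for all such activations. Our lower bounds on degree and kernel norm use only the ReLU $[t]_+$.

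This family of activations is closed under $\sigma(t)\mapsto\sigma(ct)/c$, so layers can be rescaled freely. It is also closed under $\sigma(t)\mapsto\sigma(t+b)-\sigma(b)$, so unpenalized biases are covered after subtracting $f(0)$.

For $1\le p<\infty$ and $1\le q\le\infty$, let $\|W\|_{p,q}$ be the $\ell_q$ norm of the $\ell_p$ norms of the rows of $W$. Following Neyshabur et al. (2015), put
$$\gamma_{p,q}(W)=\prod_{\ell=1}^d\|W_\ell\|_{p,q}.$$
For ReLU networks of a given depth, they show that $\gamma_{2,2}$ induces the same hypothesis classes as weight decay. Likewise, $\gamma_{1,\infty}$ induces the same complexity measure as the path norm, the sum over paths of the product of absolute weights.

Inputs lie in $\mathcal X_p=\{x:\|x\|_{p^*}\le1\}$, where $1/p+1/p^*=1$. All approximation is uniform on this set. Let $\deg_{p,q}(K)$ be the least degree that suffices to approximate every network with $\gamma_{p,q}\le1$ within $1/K$, over all depths, widths and dimensions. By scaling, the same degree gives error $\varepsilon$ at norm $\gamma=K\varepsilon$.

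We write $|\cdot|$ for the Euclidean norm, $C$ for absolute constants that may change from line to line, and $\operatorname{clip}_R$ for truncation to $[-R,R]$. For smoothing we use the probability density $\kappa(t)\propto(\sin(t/6)/t)^6$ and its dilates $\kappa_\eta(t)=\kappa(t/\eta)/\eta$. The density $\kappa$ is even and has a finite fourth moment. The Fourier transform of $\kappa_\eta$ is supported in $[-1/\eta,1/\eta]$.

## 3 Group Norm Regularization

### 3.1 Approximation and Learning

Size-independent capacity control holds exactly when $1/p+1/q\ge1$ (Neyshabur et al., 2015). In this region, apart from the corner $(1,\infty)$, the degree is almost linear in the norm.

**Theorem 1.** *For fixed $p,q$ with $1/p+1/q\ge1$ and $q<\infty$,*
$$\deg_{p,q}(K)\le K^{1+o(1)}\qquad\text{as }K\to\infty .$$

**Proof sketch.** Approximate the input of each unit at all dyadic accuracies, and compose high-degree polynomials only with the coarse approximations. A layer then multiplies the degree by only a logarithm. This handles the first $k\approx\sqrt{\log K}$ layers. Because $q<\infty$, knowing $N$ random units in a layer reduces our uncertainty about the next layer by a power of $N$. After $k$ layers, $K^{o(1)}$ sampled units determine the output, however deep the remaining network is. The complete proof is in Appendix A. ∎

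For labels in $[-\gamma,\gamma]$, polynomial $\ell_1$ regression (Kalai et al., 2008) followed by clipping thus learns these classes agnostically under the absolute loss in time $(D+1)^{K^{1+o(1)}}$.

### 3.2 Tightness

Bernstein (1914) showed that polynomials of degree $n$ have error $\Omega(1/n)$ for $[t]_+$ on $[-1,1]$. Hence $\deg_{p,q}(K)=\Omega(K)$ for all $p,q$.

The condition $1/p+1/q\ge1$ cannot be dropped. When it fails, the shattering construction of Neyshabur et al. (2015) realizes parity on $D$ bits with unit margin and arbitrarily small norm. Approximating such a network takes degree $D$.

Lower bounds on degree extend to all kernels through the following form of the pattern matrix method (Sherstov, 2011).

**Lemma 2.** *Let $g:\{\pm1\}^t\to\mathbb R$ be at distance more than $2\varepsilon$ from every polynomial of degree less than $n$. Split the coordinates of $\{\pm1\}^{tL}$ into $t$ blocks of size $L$, and let $\Phi$ map this cube into the unit ball of a Hilbert space. Suppose that for every choice of signs $\xi_i$ and of one coordinate $V_i$ per block, the function $g(\xi_1x_{V_1},\dots,\xi_tx_{V_t})$ is within $\varepsilon$ of some $\langle\theta,\Phi(x)\rangle$ with $\|\theta\|\le\Lambda$. Then $\Lambda\ge\varepsilon L^{n/2}$.*

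**Proof.** By duality there is a function $\Psi$ with $\mathbb E|\Psi|=1$, $\mathbb E\,\Psi g>2\varepsilon$, and Fourier coefficients $\widehat\Psi(S)=0$ for $|S|<n$. Thus for every $\xi$ and $V$,
$$\varepsilon\le\Lambda\,\big\|\mathbb E_x\Psi(\xi x_V)\Phi(x)\big\|.$$
The square of the last norm, averaged over $\xi$, is $\sum_S\widehat\Psi(S)^2\|\widehat\Phi(V_S)\|^2$, where $V_S=\{V_i:i\in S\}$. Here $|\widehat\Psi(S)|\le1$. A given set of at least $n$ coordinates can equal $V_S$ for only one $S$, and does so with probability at most $L^{-n}$ over $V$. By Parseval's identity, the average over $\xi$ and $V$ is at most $L^{-n}$. ∎

## 4 Per-Unit and Path Regularization

The case $(p,q)=(1,\infty)$ is the one left out of Theorem 1. For this norm, depth adds only a constant factor to ReLU networks in one variable (Nakhleh and Nowak, 2026), but it improves approximation rates in two or more (Maiale, 2026).

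At depth two, Jackson's theorem applied to each unit gives degree $O(K)$. At any fixed depth $d$, Lemma 8 gives $O_d(K\log^{d-1}K)$. At logarithmic depth the exponent changes.

**Theorem 3.** *There is $c>0$ such that for every large $\gamma$, some ReLU network with $\gamma_{1,\infty}\le\gamma$ and depth $O(\log\gamma)$ requires degree $\Omega(\gamma^{1+c})$ for approximation within $1/3$. This holds on Boolean inputs, with one coordinate fixed to $1$.*

**Proof sketch.** The ReLU is not Lipschitz as a function of Hermitian matrices (Kato, 1973). Spectral measures therefore give a family of distributions whose moments are low-degree polynomials of a parameter, while the mean of the ReLU changes quickly with that parameter. We use these distributions to encode one bit by many bits. Decoding multiplies the path norm by a constant and the required degree by a larger constant. We then iterate the encoding. See Appendix B. ∎

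**Kernels.** Selecting coordinates and changing their signs preserves the path norm. By Lemma 2, for $D$ sufficiently large in terms of $\gamma$, every kernel bounded by one needs norm $D^{\Omega(\gamma^{1+c})}$ to approximate this class within $1/6$.

## 5 Overall Regularization

For $p=q=2$ we can remove the factor $K^{o(1)}$ and also bound the coefficients independently of the dimension.

**Theorem 4.** *Let $f(x)=G(W_3\sigma(W_2\sigma(W_1x)))$, where $G$ is any real-valued Lipschitz function with $G(0)=0$. Suppose that*
$$\operatorname{Lip}(G)\,\|W_3\|_F\|W_2\|_F\|W_1\|_F\le\gamma ,$$
*and let $K=\gamma/\varepsilon\ge1$. There is a polynomial $P(x)=\sum_{j\le CK}\langle T_j,x^{\otimes j}\rangle$ such that*
$$\sup_{|x|\le1}|f(x)-P(x)|\le\varepsilon\qquad\text{and}\qquad\sum_j\|T_j\|_F^2\le\gamma^2e^{CK}.$$

Every network with $\gamma_{2,2}\le\gamma$ has this form. Take $G$ to be the part of the network after $W_3$, padding with identity units if $d<3$. Hence $\deg_{2,2}(K)=\Theta(K)$.

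**Proof sketch.** We estimate $f(x)$ by a randomized procedure that sees $x$ only through observations with band-limited likelihoods. The mean output is then band-limited, and its bandwidth bounds the degree.

Observing $N$ directions with noise $\eta$ costs bandwidth $\sqrt N/\eta$. In an average of $N$ units with random signs, this noise falls to $\eta/\sqrt N$. So for every $N$, the error made by halving a sample of $N$ units can be estimated within $1/K$ at cost $O(K)$. Summing over dyadic $N$ would lose logarithms. A bounded multilinear polynomial gains a further factor $N^{1/24}$, which makes the sum converge. The complete proof is in Appendix C. ∎

**Learning.** We use, up to a constant factor, the kernel of Shalev-Shwartz et al. (2011):
$$\mathcal K(x,x')=\frac1{2-\langle x,x'\rangle}.$$

**Corollary 5.** *Consider any distribution of labeled examples with $|x|\le1$, and any loss that is convex and 1-Lipschitz in the prediction. Stochastic gradient descent with the kernel $\mathcal K$, using $e^{O(K)}$ examples and $De^{O(K)}$ operations, has expected loss at most $\varepsilon$ above that of every function in Theorem 4. In particular, it competes with every network with $\gamma_{2,2}\le\gamma$.*

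**Proof.** Apply Theorem 4 with error $\varepsilon/2$. Since $\mathcal K=\sum_j2^{-j-1}\langle x,x'\rangle^j$, the squared kernel norm of $P$ is at most $\sum_j2^{j+1}\|T_j\|_F^2\le\Lambda^2$, where $\Lambda=\gamma e^{CK}$. Also $\mathcal K(x,x)\le1$. After $m$ steps, averaged stochastic gradient descent has expected excess loss at most $\Lambda/\sqrt m$ over functions of norm at most $\Lambda$ (Shalev-Shwartz and Ben-David, 2014, Chapter 14). This takes $O(m^2D)$ operations. Choose $m=\lceil4\Lambda^2/\varepsilon^2\rceil$. ∎

**Hardness.** One unit gives matching lower bounds.

**Theorem 6.** *Let $K=\gamma/\varepsilon$ be large.*

*(a) In dimension $2\lceil K^2\rceil$, for every kernel bounded by one on the unit ball, there is a ReLU unit with $|w|\le\gamma$ all of whose $\varepsilon$-approximations have kernel norm at least $\varepsilon e^{\Omega(K)}$.*

*(b) For the activation $4\varepsilon\sin(t/(4\varepsilon))$, a statistical query algorithm that learns units with $|w|\le\gamma$ to absolute loss $\varepsilon$ needs $e^{\Omega(K)}$ queries or tolerance $e^{-\Omega(K)}$.*

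**Proof.** (a) Let $t=\lceil K^2\rceil$ and $g(u)=\frac\gamma2[\frac1t\sum_iu_i]_+$. Suppose a polynomial is within $2\varepsilon$ of $g$ on $\{\pm1\}^t$. Average it over independent signs of mean $y\in[-1,1]$. The result is a polynomial in $y$, of no larger degree, within $3\varepsilon$ of $\frac\gamma2[y]_+$. By Bernstein's bound its degree is $\Omega(K)$. Now apply Lemma 2 with $L=2$. On the inputs $x/\sqrt{2t}$, the functions in that lemma are ReLU units with $|w|=\gamma/\sqrt2$.

(b) Let $n=\lfloor K/(2\pi)\rfloor$ and $x=u/\sqrt n$, with $u$ uniform in $\{\pm1\}^n$. For a set $S$ of odd size, the vector $w=2\pi\varepsilon\sqrt n\,\mathbf 1_S$ has norm at most $\gamma$, and its unit computes $\pm4\varepsilon\prod_{i\in S}u_i$. A predictor with loss at most $\varepsilon$ has the correct sign with probability at least $3/4$. Learning $M$ orthogonal Boolean functions to this accuracy needs $M^{\Omega(1)}$ queries or tolerance $M^{-\Omega(1)}$ (Blum et al., 1994). Here $M=2^{n-1}$. ∎

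**One Frobenius layer is not enough.** Suppose $f(x)=G(W_1x)$ with $\operatorname{Lip}(G)\|W_1\|_F\le1$. Adding Gaussian noise of variance $1/K^2$ to each coordinate changes $f$ by at most $1/K$ on average. This leads to kernel norm $e^{O(K^2)}$.

For that class the exponent $K^2$ is optimal. Take $W_1=I/\sqrt D$ and $e^{\Omega(D)}$ unit vectors at mutual distance at least one. A 1-Lipschitz $G$ can label them arbitrarily with margin $1/(2\sqrt D)$, so at $K=4\sqrt D$ every bounded kernel needs norm $e^{\Omega(K^2)}$. The linear exponent in Theorem 4 thus comes from controlling consecutive layers.

## 6 Summary and Open Issues

Under weight decay, networks of any size and depth have the same worst-case approximate degree and logarithmic kernel norm as one ReLU, up to constant factors. Among the group norms with size-independent capacity, only the path norm lets depth change the exponent of the degree.

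Corollary 5 is optimal in two senses: for kernel norms with the ReLU, and for statistical query algorithms with general Lipschitz activations. We do not claim that it is optimal among all algorithms for ReLU networks. We have also not determined the exponent for the path norm, whether the factor $K^{o(1)}$ in Theorem 1 is ever needed, or whether two Frobenius layers suffice in Theorem 4.

## Appendix A. Group Norms

### A.1 A normal form

Rescale so that $\|W_\ell\|_{p,q}\le1$ for every $\ell$. Under the hypotheses of Theorem 1 there is $s\in(1,\infty)$ with $p\le s$ and $q\le s^*$. Let $r_u$ be the norm of the weights entering unit $u$, taken in $\ell_p$ for the first layer and in $\ell_s$ for later layers. Units with $r_u=0$ output zero and are ignored. If a whole layer is ignored then $f=0$.

In each layer $\sum_ur_u^{s^*}\le1$. Let $\pi$ be the probability distribution on that layer proportional to $r_u^{s^*}$. Let $a_u(x)$ be the input to unit $u$ divided by $r_u$, and put $\phi_u(t)=\sigma_u(r_ut)/r_u$. The function $\phi_u$ is 1-Lipschitz and vanishes at zero. For a unit $v$ in the next layer, set $c_{vu}=W[v,u]\,r_u/(r_v\pi(u))$. Then
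$$a_v=\mathbb E_{u\sim\pi}\big[c_{vu}\phi_u(a_u)\big],\qquad \mathbb E_{u\sim\pi}|c_{vu}|^s\le1,\tag{1}$$
where the inequality uses $s^*(s-1)=s$.

In particular, $a_v$ is a combination of the $\phi_u(a_u)$ whose coefficients have absolute sum at most one. By induction $|a_v|\le1$ on $\mathcal X_p$. These last two statements also hold for $(p,q)=(1,\infty)$, with $r_u$ the $\ell_1$ norm. Finally, $f=r_oa_o$ for the output unit $o$, and $r_o\le1$.

### A.2 Composition

**Lemma 7.** *Let $0<\eta\le1/2$. Suppose that each of $a_1,\dots,a_m:\mathcal X_p\to[-1,1]$ is within $\delta$ of a polynomial of degree at most $Z/\delta$, for every $\delta\in[\eta/2,1]$. Let $H:\mathbb R^m\to\mathbb R$ be 1-Lipschitz in the $\ell_1$ norm. Then $H(a_1,\dots,a_m)$ is within $Cm\eta$ of a polynomial of degree at most $Cm^2Z\log(1/\eta)/\eta$.*

**Proof.** We may assume $H(0)=0$. Choose $J$ with $\eta/2<2^{-J}\le\eta$. For $1\le j\le J$ let $a_{ij}$ approximate $a_i$ within $2^{-j}$, with degree at most $Z2^j$. Put $a_{i0}=0$. Replacing each $a_i$ by $a_{iJ}\in[-2,2]$ changes $H$ by at most $m\eta$.

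Compose $H$ in each coordinate with the triangle wave of period $8$ that is the identity on $[-2,2]$. Then convolve in each coordinate with $\kappa_\eta$. The result is a trigonometric polynomial within $Cm\eta$ of $H$ on $[-2,2]^m$. Its frequencies satisfy $\|\lambda\|_\infty\le1/\eta$, and its coefficients have absolute sum at most $2m(4/\eta)^m$.

At the point $(a_{iJ})_i$, each exponential factors as
$$\prod_{i\le m}\prod_{j\le J}\exp\big(\sqrt{-1}\,\lambda_i(a_{ij}-a_{i,j-1})\big).$$
The phase of factor $(i,j)$ has magnitude at most $3\cdot2^{-j}/\eta$. Replace this factor by its Taylor polynomial of degree
$$n_j=\lceil18\cdot2^{-j}/\eta+C_1m\log(1/\eta)\rceil,$$
which has error at most $2^{-n_j}$. For a large absolute $C_1$, the total error over all factors and frequencies is at most $\eta$. Take the real part. Its degree is at most $m\sum_jn_jZ2^j\le Cm^2Z\log(1/\eta)/\eta$. ∎

**Lemma 8.** *Suppose $1/p+1/q\ge1$. For a unit $u$ in layer $\ell$ and $0<\delta\le1$, the function $a_u$ is within $\delta$ of a polynomial of degree at most $Z_\ell(\delta)/\delta$, where $Z_\ell(\delta)=\big(C_0(\ell+\log(1/\delta))\big)^{\ell-1}$ and $C_0$ is absolute.*

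**Proof.** In the first layer $a_u$ is linear. For the inductive step, apply Lemma 7 to each $\phi_u(a_u)$, with $m=1$ and $\eta=\delta/C$. Then take the combination that defines $a_v$, which increases neither the error nor the degree. The degree is at most
$$C'\log(C/\delta)\,Z_\ell(\delta/2C)/\delta .$$
Since $Z_\ell(\delta/2C)\le(1+\log(2C)/\ell)^\ell Z_\ell(\delta)\le2CZ_\ell(\delta)$, the induction closes for large $C_0$. ∎

### A.3 Proof of Theorem 1

Let $k=\lceil\sqrt{\log K}\rceil$. If $d\le k$, Lemma 8 suffices. Otherwise let $t=\min(s,2)$ and $N=\lceil(4K^{1/k})^{t^*}\rceil$. In each of the first $k$ layers draw $N$ units $u_1,\dots,u_N$ from $\pi$, all independently.

Define estimates by $\hat a_u=0$ in the first layer and, following a sampled layer,
$$\hat a_v=\mathbb E_{u\sim\pi}\big[c_{vu}\phi_u(\hat a_u)\big]+\frac1N\sum_{i=1}^Nc_{vu_i}\big(\phi_{u_i}(a_{u_i}(x))-\phi_{u_i}(\hat a_{u_i})\big).$$
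Following an unsampled layer, use the first term alone.

Fix $x$, and let $\rho_\ell$ be the largest value of $(\mathbb E|\hat a_u-a_u|^t)^{1/t}$ in layer $\ell$. Then $\rho_1\le1$. Following a sampled layer, and given the earlier samples, $\hat a_v-a_v$ is an average of $N$ independent centered variables. Such variables satisfy $\mathbb E|\sum Y_i|^t\le2\sum\mathbb E|Y_i|^t$ (von Bahr and Esseen, 1965). With (1), this gives
$$\rho_{\ell+1}\le4N^{-1/t^*}\rho_\ell\le K^{-1/k}\rho_\ell\qquad(\ell\le k).$$
In later layers $\rho_{\ell+1}\le\rho_\ell$ by Minkowski's inequality. Hence $|\mathbb E\hat a_o-a_o|\le1/K$.

For fixed samples, $\hat a_o$ is a function $H$ of the $m=kN$ sampled values $a_{u_i}(x)$. Let $L_v$ be the Lipschitz constant of $\hat a_v$ in these values, for the $\ell_1$ norm. Following a sampled layer,
$$L_v\le\mathbb E_u|c_{vu}|L_u+\frac1N\sum_i|c_{vu_i}|(1+L_{u_i}).$$
Following an unsampled layer, only the first term appears. By induction $\mathbb EL_o\le2^k$.

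Apply Lemma 7 to $H/L_o$ with $\eta=1/(m2^kK)$. (If $L_o=0$, then $H$ is constant.) By Lemma 8 we may take $Z=Z_k(\eta/2)$. Multiply the resulting polynomial by $L_o$ and average over the samples. This gives a polynomial within $C/K$ of $a_o$, of degree at most $Cm^32^kZK\log(1/\eta)$. Each of $m$, $2^k$ and $Z$ is $K^{o(1)}$. Replacing $K$ by $CK$ finishes the proof. ∎

## Appendix B. Path Regularization: Proof of Theorem 3

We use two classical facts.

1. The ratio $\||X|-|Y|\|/\|X-Y\|$, in operator norm, is unbounded over Hermitian matrices (Kato, 1973). The same then holds for $[t]_+=(t+|t|)/2$.
2. A univariate polynomial $Q$ of degree at most $n$ satisfies $|Q^{(m)}(0)|\le n^m\max_{[-1,1]}|Q|$. This is V. A. Markov's coefficient inequality. By restricting to lines, if a polynomial of degree at most $n$ is bounded by $2$ on a cube $[-1,1]^t$, then its homogeneous part of degree $m$ is bounded there by $2n^m/m!$.

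**The encoding.** Fix Hermitian $X\ne Y$ of norm at most $1/2$ such that, with $\delta=\|X-Y\|$,
$$\|[X]_+-[Y]_+\|\ge100\,\delta .$$
Necessarily $\delta\le1/200$. After exchanging $X$ and $Y$ if needed, some unit vector $\psi$ has $\langle\psi,([X]_+-[Y]_+)\psi\rangle=2\beta$ with $\beta\ge50\delta$. For $|y|\le1$, let $\nu_y$ be the spectral measure at $\psi$ of the matrix
$$\frac{X+Y}2+y\,\frac{X-Y}{2\delta}.$$
This is a probability measure on $[-1,1]$. Its $j$-th moment is a polynomial in $y$ of degree at most $j$. There is also $\theta\in[0,1/2]$ such that $\mathbb E_{\lambda\sim\nu_{\delta b}}[\lambda]_+=\theta+\beta b$ for $b=\pm1$.

Define a random array $\operatorname{Enc}(y)\in\{\pm1\}^{N\times N}$ as follows. Draw $\lambda_1,\dots,\lambda_N$ independently from $\nu_y$, and fill row $i$ with independent signs of mean $\lambda_i$. The mean of a multilinear monomial of degree $j$ in these signs is a product of moments of $\nu_y$. It is therefore a polynomial in $y$ of degree at most $j$.

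**The network.** Let
$$\operatorname{Dec}(u)=\frac1\beta\Big(\frac1N\sum_i\Big[\frac1N\sum_ju_{ij}\Big]_+-\theta\Big).$$
Then $\mathbb E|\operatorname{Dec}(\operatorname{Enc}(\delta b))-b|\le2/(\beta\sqrt N)$.

Start from one bit $b$. For $k$ rounds, replace every current bit $b'$ by an independent copy of $\operatorname{Enc}(\delta b')$. Let $f$ apply $k$ rounds of blockwise decoding to the resulting $N^{2k}$ bits, followed by $\operatorname{clip}_1(t)=[t+1]_+-[t-1]_+-1$. Decoding multiplies the mean absolute error of its inputs by at most $1/\beta$. So for large $N$ we have $\mathbb E|f-b|\le0.01$.

Supply the biases from the constant coordinate. One round takes path norm $\Gamma\ge1$ to at most $(\Gamma+1)/\beta\le\Gamma/(25\delta)$. Thus $f$ has depth $k+2$ and path norm at most $5(25\delta)^{-k}$. Normalizing the incoming weights of each hidden unit gives the same bound for $\gamma_{1,\infty}$.

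**The degree.** Put $n_j=(10\delta)^{-j}\ge20^j$. Suppose that $P_k$ has degree at most $n_k$ and is within $1/3$ of $f$ on Boolean inputs. Then $|P_k|\le4/3$ on these inputs.

Suppose inductively that $P_j$ is a polynomial in $N^{2j}$ bits, has degree at most $n_j$, and is bounded by $2$. We may take it to be multilinear. Define
$$Q_j(y_1,y_2,\dots)=\mathbb E\,P_j(\operatorname{Enc}(y_1),\operatorname{Enc}(y_2),\dots),$$
with independent encodings. This is a polynomial of degree at most $n_j$, bounded by $\max|P_j|$ on $[-1,1]^{N^{2(j-1)}}$.

For $j\ge2$, let $P_{j-1}(b)$ consist of the terms of $Q_j(\delta b)$ of degree at most $n_{j-1}=10\delta n_j$. On Boolean vectors $b$, the omitted terms total at most
$$2\sum_{m>n_{j-1}}\frac{(\delta n_j)^m}{m!}\le2\sum_{m>n_{j-1}}(e/10)^m\le2^{-n_{j-1}}.$$
These errors sum to less than $0.01$, so the bound $|P_j|\le2$ is maintained.

It follows that $Q_1(\pm\delta)$ is within $1/3+0.02$ of $\pm1$. Hence $Q_1(\delta)-Q_1(-\delta)>1$. But the coefficient inequality gives
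$$|Q_1(\delta)-Q_1(-\delta)|\le4(e^{\delta n_1}-1)=4(e^{0.1}-1)<1/2,$$
a contradiction.

The required degree thus exceeds $(10\delta)^{-k}=\big((25\delta)^{-k}\big)^{1+c}$, where $c=\log2.5/\log(1/(25\delta))>0$. Choose the largest $k$ with $5(25\delta)^{-k}\le\gamma$. ∎

## Appendix C. Overall Regularization

### C.1 Band-limited experiments

Let $x$ be an unknown point of an $n$-dimensional Euclidean space $U$. An *experiment* is a randomized procedure that makes a bounded number of adaptively chosen observations of the following two kinds.

- **A reading.** Choose orthonormal vectors $e_1,\dots,e_r$ and a noise level $\eta$. Observe $\sum_i(\langle e_i,x\rangle+\zeta_i)e_i$, where the $\zeta_i$ are independent with density $\kappa_\eta$. The cost is $\sqrt r/\eta$.
- **A coin.** Choose a continuous function $h:U\to[0,1]$ whose spectrum lies in the ball of radius $b$. Observe a bit with mean $h(x)$. The cost is $b$.

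Here the spectrum is the support of the distributional Fourier transform. An experiment has cost $B$ if its observations cost at most $B$ in total on every run.

Along any unit vector, the noise of a reading has second moment at most $C\eta^2$ and fourth moment at most $C\eta^4$. In Sections C.2 and C.3, *error* means root-mean-square error, and every bound holds for each $x\in U$.

Let $\mathcal H_K$ be the Hilbert space with kernel $e^{K\langle x,x'\rangle}$. For $F=\sum_j\langle T_j,x^{\otimes j}\rangle$ with symmetric tensors $T_j$,
$$\|F\|_{\mathcal H_K}^2=\sum_j\frac{j!}{K^j}\|T_j\|_F^2=\mathbb E|F(Z)|^2.\tag{2}$$
In the last expression $Z$ has independent circular complex Gaussian coordinates with $\mathbb E|Z_i|^2=1/K$. The identity follows from the orthogonality of the monomials $Z^\alpha$.

**Lemma 9.** *If an experiment of cost $B$ outputs a number in $[-1,1]$, then its mean output $F(x)$ satisfies $\|F\|_{\mathcal H_K}^2\le2^{n/2}e^{2B^2/K}$ for every $K>0$.*

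**Proof.** Fix the internal randomness and a transcript of observations. As a function of $x$, the likelihood of a reading is bounded, and its spectrum lies in an $r$-dimensional cube of half-side $1/\eta$. The likelihood of a coin is $h$ or $1-h$. Spectra add under multiplication. So the likelihood of the transcript has spectrum in the ball of radius $B$.

The likelihoods are nonnegative and integrate to one for each $x$. By Fubini's theorem, $F$ is orthogonal to every Schwartz function whose Fourier transform is supported outside that ball. It is also continuous, by Scheffé's lemma, and bounded by one. The Paley–Wiener and Phragmén–Lindelöf theorems now give an entire extension with $|F(z)|\le e^{B|\operatorname{Im}z|}$.

Finally, $2B|y|\le2B^2/K+K|y|^2/2$ and $\mathbb Ee^{K|\operatorname{Im}Z|^2/2}=2^{n/2}$. Apply (2). ∎

### C.2 Sums with random signs

**Lemma 10.** *Fix unit vectors $w_1,\dots,w_N\in U$, 1-Lipschitz functions $\phi_i$, and $B>0$. Let $\xi_i$ be independent uniform signs, known to the experiment and included in its randomness. For $c\in\mathbb R^N$ put*
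$$\Delta_c(x)=\sum_i\xi_ic_i\phi_i(\langle w_i,x\rangle).$$

*(a) One experiment of cost $B$ estimates $\Delta_c$ for all $c$ at once, each with error at most $C|c|\sqrt N/B$. It estimates the sums without signs with error at most $C|c|N/B$.*

*(b) For a given $c$, an experiment of cost $CB$ estimates $\Delta_c$ with error at most $C|c|N^{1/2-1/24}/B$.*

**Proof.** (a) Read the span of the $w_i$ at noise level $\eta=\sqrt N/B$, obtaining $y$. Substitute $y$ for $x$. The differences
$$d_i=\phi_i(\langle w_i,x\rangle)-\phi_i(\langle w_i,y\rangle)$$
satisfy $\mathbb Ed_i^4\le C\eta^4$ and are independent of $\xi$. The squared error is $\sum_ic_i^2\,\mathbb Ed_i^2\le C|c|^2\eta^2$. Without signs, Cauchy–Schwarz loses a factor $N$ in the squared error.

(b) Assume $|c|=1$. Keep the reading $y$. It remains to estimate $\sum_i\xi_ic_id_i$. Put $\tau=N^{1/24}$ and $R=\tau\eta$. We will achieve error $C\eta/\tau$.

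*Removing the shared directions.* Let $\Pi$ project onto the top $\lfloor N/\tau^2\rfloor$ eigenvectors of $\sum_iw_iw_i^\top$, or onto all of $U$ if its dimension is smaller. This matrix has trace $N$, so its remaining eigenvalues are at most $\tau^2$. Therefore
$$\Big|(I-\Pi)\sum_i\lambda_iw_i\Big|\le\tau|\lambda|\qquad\text{for all }\lambda\in\mathbb R^N.\tag{3}$$
Read $\Pi x$ at noise level $\eta/\tau$, obtaining $y'$. This costs at most $B$. Write $x'=y'+(I-\Pi)x$.

*Smoothing the terms.* Let $\psi_i$ be the convolution of $\kappa_{\eta/\tau}$ with the function
$$t\mapsto\operatorname{clip}_R\big(\phi_i(t)-\phi_i(\langle w_i,y\rangle)\big).$$
Then $|\psi_i|\le R$, and the spectrum of $\psi_i$ lies in $[-\tau/\eta,\tau/\eta]$. Put $\tilde d_i=\psi_i(\langle w_i,x'\rangle)$. Accounting for smoothing, the second reading and clipping, in that order,
$$|\tilde d_i-d_i|\le C\eta/\tau+|\langle w_i,x'-x\rangle|+[|d_i|-R]_+ .$$
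The last term is at most $\min(|d_i|,d_i^2/R)$. Hence
$$\mathbb E(\tilde d_i-d_i)^2\le C\eta^2/\tau^2,\qquad\mathbb E\tilde d_i^{\,4}\le C\eta^4.\tag{4}$$

*A coin for the sum.* Let $v_i=c_i\tilde d_i/R$, so that $|v|\le1$ and $\|v\|_1\le\sqrt N$. With $m=\lceil6\sqrt N\rceil$, define
$$Q=\sum_{\substack{I\subseteq[N]\\ |I|\text{ odd},\ |I|\le m}}(-1)^{(|I|-1)/2}\prod_{i\in I}\xi_iv_i .$$
Without the restriction $|I|\le m$, this is the imaginary part of $\prod_i(1+\sqrt{-1}\,\xi_iv_i)$, which has modulus at most $e^{1/2}$. The omitted terms total at most $\sum_{j>m}N^{j/2}/j!\le\sum_{j>6}2^{-j}$. Thus $|Q|\le2$.

Now hold $y$, $y'$ and $\xi$ fixed and regard $Q$ as a function of $x$. The bound $|Q|\le2$ holds on all of $U$. Each product in $Q$ has at most $m$ factors, with distinct indices. Its frequencies have the form $(I-\Pi)\sum_{i\in I}\lambda_iw_i$ with $|\lambda_i|\le\tau/\eta$. By (3), they have norm at most $\tau^2\sqrt m/\eta$.

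So $(2+Q)/4$ is a valid coin. Toss it $\lceil\tau^4\rceil$ times, at total cost
$$C\tau^6N^{1/4}/\eta=C\sqrt N/\eta=CB .$$
The tosses give an estimate $\widehat Q$ of $Q$ with error at most $2/\tau^2$. Our estimate of $\sum_i\xi_ic_id_i$ is $R\widehat Q$.

*The error.* The numbers $d_i$, $\tilde d_i$ and $v_i$ are independent of $\xi$. There are three contributions.

- By (4), $R\sum_i\xi_iv_i=\sum_i\xi_ic_i\tilde d_i$ approximates $\sum_i\xi_ic_id_i$ with error at most $C\eta/\tau$.
- By orthogonality of products of signs, Jensen's inequality and (4),
$$\mathbb E\Big(Q-\sum_i\xi_iv_i\Big)^2\le\mathbb E\sum_{j\ge3}\frac{|v|^{2j}}{j!}\le\mathbb E|v|^4\le R^{-4}\sum_ic_i^2\,\mathbb E\tilde d_i^{\,4}\le C\tau^{-4}.$$
This contributes at most $CR/\tau^2=C\eta/\tau$.
- The coin tosses contribute at most $2R/\tau^2=2\eta/\tau$.

Since $\eta/\tau=N^{1/2-1/24}/B$, this proves (b). ∎

### C.3 Two sampled layers

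Let $n=2^J$. A *random halving* is a chain $[n]=S_J\supseteq\dots\supseteq S_0$ in which each element of $S_j$ is kept in $S_{j-1}$ independently with probability $1/2$. For $i\in S_j$, set $\xi_i^{(j)}=-1$ if $i$ is kept, and $\xi_i^{(j)}=1$ otherwise. Given $S_j$, these are independent uniform signs. For any vectors $z_i$, telescoping gives
$$\frac1n\sum_{i=1}^nz_i=\sum_{i\in S_0}z_i+\sum_{j=1}^J2^{-j}\sum_{i\in S_j}\xi_i^{(j)}z_i .\tag{5}$$
Given $i\in S_j$, the variable $|S_j|-1$ is binomial with mean at most $2^j$. So $\mathbb E[|S_j|^2\mid i\in S_j]\le5\cdot4^j$. For weights $\omega_i\ge0$ and $0\le\theta\le2$, it follows that
$$\mathbb E\Big[|S_j|^\theta\sum_{i\in S_j}\omega_i\Big]\le5\cdot2^{j(1+\theta)}\cdot\frac1n\sum_{i=1}^n\omega_i .\tag{6}$$
Levels with $S_j=\emptyset$ contribute zero and need no observations.

For unit vectors $w_i\in U$ and 1-Lipschitz functions $\phi_i$, consider
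$$\alpha_k(x)=\alpha_k^0+\frac1n\sum_{i=1}^nc_{ki}\phi_i(\langle w_i,x\rangle),\qquad\rho_k^2=\frac1n\sum_{i=1}^nc_{ki}^2 ,$$
where the $\alpha_k^0$ are known constants.

**Lemma 11.** *For any $M$ of these functions and any $B>0$, one experiment of cost $CB$ estimates all of them. The error for $\alpha_k$ is at most $C\rho_kM^{1/8}/B$.*

**Proof.** Expand all $M$ functions by (5), using one random halving. Suppose we apply Lemma 10 at level $j$ with budget $B'$.

With part (a), by (6), the squared error of that level is at most
$$C4^{-j}\,\mathbb E\Big[|S_j|\sum_{i\in S_j}c_{ki}^2\Big]\Big/B'^2\le C\rho_k^2/B'^2$$
for all $k$ at once. The same final bound holds at level zero, using the unsigned estimate and $\theta=2$. With part (b), and $\theta=11/12$, the error for a single $k$ is at most $C2^{-j/24}\rho_k/B'$.

Let $j_0=\lceil48\log_2M\rceil$. At levels $j\le j_0$, use part (a) with $B'=B/(j_0+1)$. At levels $j>j_0$, use part (b) separately for each $k$, with $B'=2^{-j/48}B/M$. The total cost is at most $CB$. By Minkowski's inequality, the total error for $\alpha_k$ is at most
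$$\frac{C\rho_k}B\Big((j_0+1)^2+M\sum_{j>j_0}2^{-j/48}\Big)\le\frac{C\rho_kM^{1/8}}B.\qquad∎$$

**Lemma 12.** *Let $\tilde z(x)=z^0+\frac1n\sum_{k=1}^nb_k\chi_k(\alpha_k(x))$, where $z^0$ and $b_k$ are known vectors and the $\chi_k$ are 1-Lipschitz. An experiment of cost $CB$ estimates $\tilde z(x)$ with Euclidean error at most*
$$\frac CB\Big(\frac1n\sum_{k=1}^n|b_k|^2\rho_k^2\Big)^{1/2}.$$

**Proof.** Write $A=\frac1n\sum_k|b_k|^2\rho_k^2$, and expand the sum over $k$ by (5). At level $j$, apply Lemma 11 to $\{\alpha_k:k\in S_j\}$, with fresh randomness and budget $2^{-j/4}B$. Substitute the estimates into the $\chi_k$. The costs sum to at most $CB$.

Given $S_j$, these estimates are independent of $\xi^{(j)}$. For $j\ge1$, the squared error of level $j$ is therefore at most
$$C4^{-j}\cdot\frac{2^{j/2}}{B^2}\;\mathbb E\Big[|S_j|^{1/4}\sum_{k\in S_j}|b_k|^2\rho_k^2\Big]\le\frac{C2^{-j/4}A}{B^2}.$$
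At level zero, Cauchy–Schwarz and (6) with $\theta=5/4$ give $CA/B^2$. The square roots of these bounds sum to at most $C\sqrt A/B$. ∎

### C.4 Proof of Theorem 4

Rescale so that $\operatorname{Lip}(G)$ and the three Frobenius norms are at most one. Then $|f|\le1$ on the unit ball. It suffices to obtain error $C/K$, since we can then replace $K$ by $CK$.

Use the normal form (1) with $s=2$. Write $u$ for first-layer units and $v$ for second-layer units. We have $a_u(x)=\langle w_u,x\rangle$ with $|w_u|=1$. With $b_v=W_3[:,v]\,r_v/\pi(v)$,
$$f(x)=G(z(x)),\qquad z(x)=\mathbb E_{v\sim\pi}\big[b_v\phi_v(a_v(x))\big],\qquad\mathbb E_{v\sim\pi}|b_v|^2\le1 .$$

**Reduction to $O(K)$ units.** Let $n$ be a power of two in $[K,2K]$. Draw $u_1,\dots,u_n$ and $v_1,\dots,v_n$ independently from the distributions of their layers. For a reference point $y\in\mathbb R^D$, define
$$\alpha_v(x)=a_v(y)+\frac1n\sum_ic_{vu_i}\big(\phi_{u_i}(a_{u_i}(x))-\phi_{u_i}(a_{u_i}(y))\big),$$
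$$\tilde z(x)=z(y)+\frac1n\sum_kb_{v_k}\big(\phi_{v_k}(\alpha_{v_k}(x))-\phi_{v_k}(a_{v_k}(y))\big).$$

Fix $x$, and draw $y\sim\mathcal N(x,I/K)$ independently of the samples. Then $\mathbb E(a_u(x)-a_u(y))^2=1/K$ for every $u$. By (1), for every $v$,
$$\mathbb E(a_v(x)-a_v(y))^2\le\frac1K,\qquad\mathbb E(\alpha_v(x)-a_v(x))^2\le\frac1{nK}.$$
If $\tilde z$ used $a_{v_k}(x)$ in place of $\alpha_{v_k}(x)$, it would be unbiased for $z(x)$ given $y$, with mean squared error at most $1/(nK)$. Using $\alpha_{v_k}(x)$ changes it by at most $1/\sqrt{nK}$ in root mean square. Hence
$$\mathbb E|\tilde z(x)-z(x)|\le2/K.\tag{7}$$

**The experiment.** For fixed $y$ and fixed samples, $\tilde z$ depends only on the projection of $x$ onto $U=\operatorname{span}(w_{u_1},\dots,w_{u_n})$, and it has the form in Lemma 12. Run that experiment with $B=K$ to get $\hat z$, and output $\operatorname{clip}_1(G(\hat z))$.

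By Lemma 9, the mean output has $\mathcal H_K$ norm at most $e^{CK}$ on $U$. By (2) it has the same norm as a function on $\mathbb R^D$. Averaging over the samples gives a function $F_y$ with $\|F_y\|_{\mathcal H_K}\le e^{CK}$, for every $y$. Define
$$F(x)=\mathbb E_{y\sim\mathcal N(x,I/K)}F_y(x).$$
The quantity $\frac1n\sum_k|b_{v_k}|^2\rho_k^2$ in Lemma 12 does not depend on $y$, and by (1) its mean over the samples is at most one. So $\mathbb E|\hat z-\tilde z(x)|\le C/K$. Together with (7), this gives $|F-f|\le C/K$ on the unit ball.

**The norm.** Let $\mu=\mathcal N(0,I/K)$, and let $\ell_x(y)=\exp(K\langle x,y\rangle-K|x|^2/2)$ be the density of $\mathcal N(x,I/K)$ with respect to $\mu$. Then
$$\langle\ell_x,\ell_{x'}\rangle_{L^2(\mu)}=e^{K\langle x,x'\rangle}.$$
Let $\Phi$ be the feature map of $\mathcal H_K$. In the space $L^2(\mu;\mathcal H_K)$, the value $F(x)$ is the inner product of $(F_y)_y$ with $\ell_x\otimes\Phi(x)$. This product feature map has kernel $e^{2K\langle x,x'\rangle}$. Therefore $\|F\|_{\mathcal H_{2K}}\le e^{CK}$.

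**Truncation.** By (2), the coefficient tensors of $F$ satisfy
$$\|T_j\|_F\le e^{CK}\sqrt{(2K)^j/j!}.$$
Hence $\sum_j\|T_j\|_F^2\le e^{CK}$. For a sufficiently large absolute constant $C_2$,
$$\sum_{j>C_2K}\|T_j\|_F\le e^{-K}\le1/K.$$
The terms of $F$ of degree at most $C_2K$ form the required polynomial. ∎
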